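# "How many root causes fit the same drift?" Counting Exact Explanations of Outcome Shift with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

SHIFT (Singh et al., 2025) explains an outcome shift by flagging variable subsets that, together with the binned source risk, account for the target risk. It guarantees that the true subset is flagged. We ask how many other subsets may have to be flagged with it, even with unlimited data.

Suppose the target features are independent, the source risk has $B$ bins, and the classifier depends only on the bin. Call a subset *essential* if it reproduces the target risk exactly, while deleting any one of its variables leaves unexplained 0–1 loss of at least $\gamma$ in a subgroup of prevalence at least $\epsilon$. For fixed $\epsilon,\gamma\le 1/2$ and $k\le 1/(4\epsilon\gamma)$, the largest possible number of essential subsets of size at most $k$ is $(1+o(1))(\log_2B)^k$ as $B\to\infty$, however many features are allowed. For $\epsilon,\gamma\le1/16$ and $k\ge1/(\epsilon\gamma)$, we determine its logarithm up to a universal constant. With 40 bins and $\epsilon=\gamma=0.05$, twelve features can each be an essential explanation alone, and thirteen cannot. Under a gap assumption, we also bound from both sides the number of pass/fail tests needed to find one sparse explanation.

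## 1. Introduction

When a model degrades in a new setting, someone has to investigate the cause. SHIFT narrows the investigation to a list of variable subsets. For outcome shifts, it asks whether the target risk can be written as a function of a subset $X_s$ and the source risk, which is binned for technical reasons. Its theory shows that a correct subset is asymptotically listed with probability at least $1-\alpha$. One would like to add that little else is listed.

A small example shows the obstacle. Let $X_1,X_2$ be independent indicators of two diagnoses. At one hospital, readmission risk increases with $X_1+X_2$. At another, it depends only on $X_1$. Since $X_2$ and the source risk determine $X_1$, the subset $\{2\}$ explains the shift as perfectly as $\{1\}$ does. More data cannot separate them.

We measure how bad this ambiguity can be. It is governed by the number of bins. Our contributions are:

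- **The number of explanations.** For independent features and classifiers that depend on the bin, we bound the number of essential subsets from both sides. The bounds agree asymptotically, including the leading constant, for $k\le1/(4\epsilon\gamma)$. Their logarithms agree up to a universal factor for $k\ge1/(\epsilon\gamma)$ and $\epsilon,\gamma\le1/16$. The lower bounds apply to every procedure with SHIFT's guarantee.
- **The cost of searching.** For independent features and pass/fail tests with a fixed gap, $\binom{k+O(\log B)}{k}\log d$ tests find a passing $k$-subset among $d$ features, if an exact one exists. For small fixed tolerance, gap and prevalence, on the order of $\binom{k-1+\lfloor\log_2(\epsilon B)\rfloor}{k-1}$ tests are necessary.
- **The unbinned case.** Every antichain of nonempty subsets can be the family of minimal explanations. Uniqueness of sufficiently sparse explanations returns for single-index source risks when the features have a positive density on $\mathbb R^d$.

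## 2. Related Work

**Explaining performance drift.** The candidate outcome shift and its binned version come from Feng et al. (2024). Singh et al. (2025) build subgroup tests on them. Elia et al. (2026) use those tests to direct clinical audits and caution that non-rejection does not establish causality. To our knowledge, the number of competing explanations has not been bounded.

**Multiple Markov boundaries.** A minimal exact explanation is a Markov boundary of $Y$ given the source bin. Positivity makes a Markov boundary unique (Pearl, 1988), but conditioning on the bin can destroy positivity. In general there can be exponentially many boundaries (Statnikov et al., 2013), which obstructs quantifying causal effects (Wang and Wang, 2017). Our bounds interpolate between these cases and do not involve $d$.

**Secret sharing and extremal sets.** Our constructions adapt XOR secret sharing (Ito et al., 1987), coset coding (Ozarow and Wyner, 1984) and bent functions (Rothaus, 1976).

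Our first upper bound combines Finner's (1992) inequality with the induction of Erdős and Rado (1960). Using the sunflower bound of Bell et al. (2021) instead would lose a factor $(C\log k)^k$, although for fixed $k$ the theorem of Kostochka et al. (1999) would give the same asymptotics. Our second upper bound uses an entropy budget, as Meir and Wigderson (2019) do for counting predictable coordinates. Its final step is a standard recursion, related to Füredi and Tuza (1985).

## 3. Counting Framework

Let $X=(X_1,\dots,X_d)$ take values in a product of standard Borel spaces, and let $Y$ be binary. Write $\mu_0,\mu_1$ for the source and target probabilities of $Y=1$ given $X$. Expectations refer to the target.

Partition $[0,1]$ into $B\ge2$ intervals, and let $W$ be the interval containing $\mu_0(X)$. The classifier $f\in\{0,1\}$ is a function of $W$, such as a threshold at a bin edge. Put

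$$V=\mu_1(X),\qquad V_s=E[V\mid X_s,W],\qquad D_s=(1-2f)(V-V_s).$$

Under 0–1 loss, $D_s$ is the conditional loss left unexplained by the $X_s$-specific shift. SHIFT's detailed null hypothesis is $\Theta(s)\le\tau$, where

$$\Theta(s)=\sup_A E[D_s\mid X\in A]$$

and $A$ ranges over subgroups of prevalence at least $\epsilon$ in both domains. Throughout, $0<\epsilon,\gamma\le1/2$ and $k\geq 1$.

> **Definition 3.1.** A subset $s$ is *exact* if $V=V_s$ almost surely. It is *essential* if it is exact and $\Theta(s\setminus\{i\})\ge\gamma$ for every $i\in s$. Let $\mathcal E_k$ be the family of essential subsets of size at most $k$.

> **Condition 3.2.** The target law of $X$ has density at most $\Lambda$ with respect to a product probability measure $Q$. Independent features correspond to $\Lambda=1$.

Supersets of exact sets are exact, so $\mathcal E_k$ is an antichain: no member contains another. Let $N(k,B)$ be the largest value of $|\mathcal E_k|$ over all $d$ and all instances with independent target features.

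### 3.1 Exact explanations: *How many?*

**Theorem 3.3 (Upper bounds).** Under Condition 3.2,

$$|\mathcal E_k|\le\min\left\{\Big(\log_2\frac{\Lambda B}{2\epsilon\gamma}\Big)^k,\ \binom{k+m}{k}\right\},\qquad m=\Big\lfloor\frac{\log_2(\Lambda B)}{4\epsilon\gamma}\Big\rfloor .$$

For an arbitrary classifier $f(X)$, the same holds with $\epsilon\gamma$ replaced by $\epsilon\gamma/2$.

**Theorem 3.4 (Lower bounds).** The following bounds are attained or exceeded with i.i.d. uniform features and no covariate shift.

(a) If $k\le\min\{B-1,\,1/(4\epsilon\gamma)\}$, then

$$N(k,B)\ge\Big\lfloor\log_2\frac{\lfloor(B-1)/k\rfloor}{2k\epsilon\gamma}\Big\rfloor^k .$$

(b) Let $\epsilon,\gamma\le1/16$, $r=\lfloor\log_2B\rfloor$ and $M(k,r)=\max\{2,\frac14\binom{k+r}{k}\}$. Then $N(k,B)\ge M(k,r)$. Also, for every integer $J$ with $2\le J\le\min\{k-1,1/(8\epsilon\gamma)\}$,

$$N(k,B)\ge M\big(\lfloor(k-1)/J\rfloor,r\big)^J .$$

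**Corollary 3.5.** Take $\Lambda=1$ in the definition of $m$.

(i) For fixed $\epsilon,\gamma$ and $k\le1/(4\epsilon\gamma)$, as $B\to\infty$,

$$N(k,B)=\big(1+O(1/\log B)\big)(\log_2B)^k .$$

(ii) For $\epsilon,\gamma\le1/16$, $k\ge1/(\epsilon\gamma)$ and every $B\ge2$,

$$\tfrac1{48}\log\binom{k+m}{k}\le\log N(k,B)\le\log\binom{k+m}{k}.$$

(iii) For fixed $\epsilon,\gamma\le1/16$, we have $\log N(k,B)\asymp\log\binom{k+r}{k}$ uniformly over $k\ge1$ and $B\ge2$.

The restriction on $k$ in (i) is necessary up to a factor $e$. The binomial bound limits the leading constant to $(4\epsilon\gamma)^{-k}/k!$, which is below one when $k>e/(4\epsilon\gamma)$.

**Consequence for any procedure.** Each exact $s$ gives a mechanism $Y\sim\mathrm{Bernoulli}(V_s)$ that generates the same target distribution. Suppose a procedure lists the true mechanism with asymptotic probability at least $1-\alpha$ whenever it involves at most $k$ variables. Then it lists each member of $\mathcal E_k$ with that probability. On an extremal instance, it therefore reports at least $(1-\alpha-o(1))N(k,B)$ mutually incomparable subsets in expectation.

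### 3.2 Approximate explanations: *What does tolerance change?*

Call $s$ *irreducible* if $\Theta(s)\le\tau$ and $\Theta(s\setminus\{i\})\ge\tau+\gamma$ for all $i\in s$.

**Theorem 3.6.** Under Condition 3.2, for any $\tau\ge0$ and any classifier, the number of irreducible subsets of size at most $k$ is at most

$$\binom{k+m'}{k},\qquad m'=\Big\lfloor\frac{\ln(2\Lambda B)}{2\epsilon\gamma^2}\Big\rfloor .$$

An essential set with margin $\tau+\gamma$ is irreducible. Hence Corollary 3.5(iii) also holds for irreducible sets, for fixed $\tau,\epsilon,\gamma$ with $\epsilon\le1/16$ and $\tau+\gamma\le1/16$.

## 4. Search Procedure

Now suppose an error-free test reports whether a chosen subset *passes*, meaning $\Theta(s)\le\tau$. The goal is to output a passing subset of size at most $k$.

> **Condition 4.1.** Some exact subset has size at most $k$, and no subset has $\Theta(s)\in(\tau,\tau+\gamma)$.

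The procedure keeps a set $I$ of included variables and a set $O$ of excluded variables. Both start empty.

**Step 1. Test the endpoints.** If $I$ passes, output it and stop. If $|I|=k$ or $[d]\setminus O$ fails, abandon this branch.

**Step 2. Branch on a decisive variable.** Use binary search along a maximal chain from $I$ to $[d]\setminus O$ to find a failing $u$ and an index $i$ such that $u\cup\{i\}$ passes. Recurse on $(I\cup\{i\},O)$ and on $(I,O\cup\{i\})$.

**Theorem 4.2.**

(a) Under Conditions 3.2 and 4.1, the procedure succeeds within $2\binom{k+m'}{k}(2+\lceil\log_2d\rceil)$ tests.

(b) Let $0<\tau,\epsilon\le1/16$, $\gamma\le\tau/2$ and $\ell=\lfloor\log_2(\epsilon B)\rfloor\ge1$. Suppose a randomized adaptive procedure succeeds with probability at least $1/2$ on every instance with $k+\ell$ independent features that satisfies Condition 4.1. Then it needs at least $\frac12\binom{k-1+\ell}{\ell}-1$ tests in the worst case.

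## 5. Examples

**Forty bins.** Singh et al. use 40 bins, with $\epsilon=\tau=0.05$ in their insurance study. For $B=40$ and $\epsilon=\gamma=0.05$, our bounds are:

| Size $k$ | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|
| 1 | 12 | 12 |
| 2 | 100 | 168 |
| 3 | 729 | 2179 |

**No binning.** Without bins, independence places no constraint on which sets are the minimal explanations.

**Proposition 5.1.** Let $\mathcal F$ be a nonempty antichain of nonempty subsets of $[d]$. With no binning, or with $B\ge2^{|\mathcal F|-1}$, there is an instance with independent features in which every superset of a member of $\mathcal F$ is exact and every other set has $\Theta=1/2$.

**Linear source risks.** The ambiguity does not require a source risk built from parities.

**Proposition 5.2.** Let $\epsilon,\gamma\le1/9$ and $n\ge2$, and use $B\ge(4n)^{n-1}$ equal bins. There is an instance with $n$ independent ordinal features and an affine $\mu_0$ in which every singleton is essential.

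**Single-index source risks.** Continuous features can restore uniqueness.

**Proposition 5.3.** Suppose there is no binning, the target density is positive on $\mathbb R^d$, and $\mu_0(x)=\sigma(\beta^\top x)$ with $\sigma$ strictly increasing. Then at most one minimal exact set has fewer than $\|\beta\|_0/2$ elements.

Sparsity is needed here. In Setup 2 of Singh et al., the logistic coefficients change from $(0.8,0.5,1,0.6)$ to $(0.2,0.4,1,0.6)$. Without binning, a set is exact precisely when the two vectors are proportional on its complement. The minimal exact sets are therefore $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$. The last omits $X_1$, the variable that the simulation is designed to single out.

## 6. Conclusion

Finer bins make a candidate shift a closer approximation to recalibration, but they also let the source risk substitute for more variables. With independent features and fixed $k\le1/(4\epsilon\gamma)$, the worst-case price is about $(\log_2B)^k$ competing explanations. No improvement in estimation or testing can reduce it.

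These are worst-case population results for the outcome branch of SHIFT. They do not say how often the ambiguity occurs in practice. The leading constant for $k>1/(4\epsilon\gamma)$ remains open.

## References

- Bell, Chueluecha and Warnke (2021). Note on sunflowers. *Discrete Math.*
- Elia, Singh, Bishara, Holt, Zhou, Hong and Feng (2026). A statistical human-in-the-loop framework for diagnosing and addressing performance drift of clinical AI models. arXiv:2612.34935.
- Erdős and Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*
- Feng, Singh, Xia, Subbaswamy and Gossmann (2024). A hierarchical decomposition for explaining ML performance discrepancies. arXiv:2402.14254.
- Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*
- Füredi and Tuza (1985). Hypergraphs without a large star. *Discrete Math.*
- Ito, Saito and Nishizeki (1987). Secret sharing scheme realizing general access structure. *Globecom.*
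- Kostochka, Rödl and Talysheva (1999). On systems of small sets with no large Δ-subsystems. *Combin. Probab. Comput.*
- Meir and Wigderson (2019). Prediction from partial information and hindsight, with application to circuit lower bounds. *Comput. Complexity.*
- Ozarow and Wyner (1984). Wire-tap channel II. *AT&T Bell Labs Tech. J.*
- Pearl (1988). *Probabilistic Reasoning in Intelligent Systems.*
- Rothaus (1976). On "bent" functions. *J. Combin. Theory A.*
- Singh, Xia, Gossmann, Chuang, Hong and Feng (2025). "Who experiences large model decay and why?" A hierarchical framework for diagnosing heterogeneous performance drift. *ICML.*
- Statnikov, Lytkin, Lemeire and Aliferis (2013). Algorithms for discovery of multiple Markov boundaries. *JMLR.*
- Wang and Wang (2017). On the boundary between qualitative and quantitative measures of causal effects. arXiv:1711.04466.

# Appendix

Section A proves the upper bounds and Section B the lower bounds. Section C analyzes the search problem. Section D verifies the examples.

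## A. Upper bounds

**Outline.** We first convert SHIFT's margin into a measure of residual uncertainty. We then show that a proper subset of an essential set cannot have many nearly disjoint completions. Finally, we show that each newly decisive variable uses a fixed share of the information in $W$.

For $c\subseteq[d]$, let $V'$ be a conditionally independent copy of $V$ given $(X_c,W)$, and define

$$G(c)=E|V-V'|=2\int_0^1E\,\mathrm{Var}\big(\mathbf 1\{V>t\}\mid X_c,W\big)\,dt .$$

By the law of total variance, $G$ does not increase when $c$ grows. Jensen's inequality gives $E|D_c|\le G(c)$. Since $f$ is a function of $W$, we have $ED_c=0$, so

$$\Theta(c)\le E(D_c)_+/\epsilon\le G(c)/(2\epsilon).$$

Consequently,

$$G(c)\ge2\epsilon\gamma\quad\text{for every proper subset $c$ of an essential set.}\tag{1}$$

For arbitrary $f$, the bound $\Theta(c)\le E|D_c|/\epsilon$ gives (1) with $\epsilon\gamma$ on the right. This is the only place where the upper bounds use the form of $f$.

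### A.1 The first bound of Theorem 3.3

We use the following case of Finner's inequality. If events $E_j$ each depend on a subset of independent variables, and every variable lies in at most $\Delta$ of these subsets, then

$$P\Big(\bigcap_jE_j\Big)\le\prod_jP(E_j)^{1/\Delta}.$$

**Lemma A.1.** Let $\mathcal F$ be a nonempty family of exact sets that strictly contain $c$. Suppose each index outside $c$ lies in at most $\Delta$ of them. Then

$$G(c)\le\Lambda B\,2^{-|\mathcal F|/\Delta}.$$

*Proof.* For $s\in\mathcal F$, write $V=g_s(X_s,W)$ almost surely. Let $p\le\Lambda$ be the target density with respect to $Q$. Fix a threshold $t$, a bin $w$ and a value $x_c$, and set

$$a=\int p\,\mathbf 1\{W=w,V>t\}\,dQ_{-c},\qquad b=\int p\,\mathbf 1\{W=w,V\le t\}\,dQ_{-c}.$$

Let $q_s$ be the $Q_{-c}$-probability of $E_s=\{g_s(x_c,X_{s\setminus c},w)>t\}$. For $Q_c$-almost every $x_c$, the integrand of $a$ vanishes almost everywhere outside $\bigcap_sE_s$. Likewise, that of $b$ vanishes outside $\bigcap_sE_s^{\mathsf c}$. Finner's inequality gives

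$$a\le\Lambda\prod_sq_s^{1/\Delta},\qquad b\le\Lambda\prod_s(1-q_s)^{1/\Delta}.$$

Because $q_s(1-q_s)\le1/4$, it follows that $\sqrt{ab}\le\Lambda2^{-|\mathcal F|/\Delta}$. With $0/0=0$,

$$2E\,\mathrm{Var}\big(\mathbf 1\{V>t\}\mid X_c,W\big)=\sum_w\int\frac{2ab}{a+b}\,dQ_c\le\sum_w\int\sqrt{ab}\,dQ_c\le\Lambda B\,2^{-|\mathcal F|/\Delta}.$$

Integrate over $t$. ∎

*Proof of the first bound.* Put $\rho=\log_2(\Lambda B/(2\epsilon\gamma))\ge1$ and $\mathcal F_c=\{s\in\mathcal E_k:s\supseteq c\}$. We show that $|\mathcal F_c|\le\rho^{k-|c|}$ by downward induction on $|c|\le k$.

If $|c|=k$, or $c\in\mathcal E_k$, or $\mathcal F_c$ is empty, then $|\mathcal F_c|\le1$. Otherwise, apply Lemma A.1 with $\Delta=\max_{i\notin c}|\mathcal F_{c\cup\{i\}}|$. Together with (1), it gives

$$|\mathcal F_c|\le\rho\Delta\le\rho^{k-|c|}.$$

Take $c=\emptyset$. ∎

### A.2 The binomial bounds

A sequence of sets $s_0,\dots,s_j$ is *growing* if each set after the first has an element outside the union of its predecessors.

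**Lemma A.2.** An antichain of sets of size at most $k$, in which every growing sequence has at most $m+1$ terms, has at most $\binom{k+m}{k}$ members.

*Proof.* Two distinct members of an antichain form a growing sequence. So there is at most one member if $m=0$, and the same holds if $k=0$.

Otherwise, we may assume some member $s^*$ contains an element $i$. The members containing $i$, with $i$ deleted, satisfy the hypothesis for $(k-1,m)$. The members omitting $i$ satisfy it for $(k,m-1)$, because $s^*$ extends any growing sequence of them. Induction and Pascal's identity finish the proof. ∎

For any ordering of the features and any finite-valued $U$, the chain rule gives

$$\sum_iI(X_i;X_{<i},U)=\sum_iI(X_i;X_{<i})+I(X;U)\le\log\Lambda+H(U).\tag{2}$$

Indeed, $\sum_iI(X_i;X_{<i})$ is the KL divergence of the law of $X$ from the product of its marginals. This is at most its divergence from $Q$, which is at most $\log\Lambda$.

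*Proof of the second bound of Theorem 3.3.* Let $s_0,\dots,s_j$ be a growing sequence of essential sets. Order the indices with $s_0$ first, then the new elements of $s_1$, and so on. For $l\ge1$, let $i_l$ be the last element of $s_l$, and put $c_l=s_l\setminus\{i_l\}$. The $i_l$ are distinct.

The indices before $i_l$ include both $c_l$ and the exact set $s_0$. Thus $(X_{<i_l},W)$ determines $(X_{c_l},W,V)$. For every $t$, in bits,

$$
\begin{aligned}
I(X_{i_l};X_{<i_l},W)&\ge I\big(X_{i_l};\mathbf 1\{V>t\}\mid X_{c_l},W\big)\\
&=H\big(\mathbf 1\{V>t\}\mid X_{c_l},W\big)\\
&\ge4E\,\mathrm{Var}\big(\mathbf 1\{V>t\}\mid X_{c_l},W\big).
\end{aligned}
$$

The equality uses exactness of $s_l$. The last step uses the binary entropy bound $h(q)\ge4q(1-q)$.

Averaging over $t$ and applying (1), each of these $j$ informations is at least $2G(c_l)\ge4\epsilon\gamma$. By (2) with $U=W$, we get $j\le m$. Apply Lemma A.2. ∎

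Call a pair $(u,i)$ with $i\notin u$ *decisive* if $\Theta(u)-\Theta(u\cup\{i\})\ge\gamma$.

**Lemma A.3.** Let $(u_1,i_1),\dots,(u_j,i_j)$ be decisive pairs such that $i_l\notin u_{l'}\cup\{i_{l'}\}$ whenever $l'<l$. Then $j\le m'$.

*Proof.* For a decisive pair, Cauchy–Schwarz gives $\gamma\le\|V_{u\cup\{i\}}-V_u\|_2/\sqrt\epsilon$. By Pinsker's inequality, in nats,

$$I(X_i;Y\mid X_u,W)\ge2\|V_{u\cup\{i\}}-V_u\|_2^2\ge2\epsilon\gamma^2 .$$

Order the indices by listing, for $l=1,\dots,j$, the unlisted elements of $u_l$ and then $i_l$. All of $u_l$ precedes $i_l$, so $I(X_{i_l};X_{<i_l},W,Y)\ge2\epsilon\gamma^2$. Apply (2) with $U=(W,Y)$. ∎

*Proof of Theorem 3.6.* In a growing sequence of nonempty irreducible sets, choose a new element $i$ from each set $s$. The pairs $(s\setminus\{i\},i)$ satisfy Lemma A.3, so the sequence has at most $m'$ terms. By Lemma A.2, at most $\binom{j+m'-1}{j}$ irreducible sets have size exactly $j$. Summing over $0\le j\le k$ gives $\binom{k+m'}{k}$. ∎

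## B. Lower bounds

**Conventions.** Each discrete variable below is a step function of its own uniform feature on $[0,1]$. The features have the same law in both domains. We specify $W$ as a label with at most $B$ values, and realize it by letting $\mu_0$ send distinct labels to fixed points in distinct bins. The classifier can be any function of $W$.

Two facts will be used. First, suppose $D_u$ equals each of $\pm\lambda/2$ with probability $\theta/2$ and is zero otherwise. Selecting the top $\epsilon$-fraction of $D_u$ gives

$$\Theta(u)=\lambda\min\{1/2,\ \theta/(4\epsilon)\}.\tag{3}$$

Second, if $V$ is binary then $E(D_u)_+=G(u)/2$. Since $D_u\le1$, the subgroup $\{D_u>0\}$ has prevalence at least $G(u)/2$. Hence

$$G(u)\ge2\epsilon\quad\Longrightarrow\quad\Theta(u)\ge G(u)/2.\tag{4}$$

### B.1 Proof of Theorem 3.4(a)

Put $a=\lfloor(B-1)/k\rfloor$ and $n=\lfloor\log_2(a/(2k\epsilon\gamma))\rfloor\ge1$. The variables are $k$ blocks of $n$ fair bits and a selector $S$ uniform on $[k]$. Fix $a'=\min\{a,2^{n-1}\}$ distinct pairs of complementary strings in $\{0,1\}^n$.

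If block $S$ lies in the $l$-th pair, set $W=(S,l)$ and let $V$ be the first bit of that block. Otherwise set $W=*$ and $V=1-f$, which is constant on this bin. There are at most $ka+1\le B$ labels.

One bit identifies a string within a complementary pair. So each of the $n^k$ sets containing one bit from every block is exact.

Delete the bit from block $j$. On the event $\{W=(j,l)\text{ for some }l\}$, the value $V$ is now a fair coin given the retained bits and $W$. Elsewhere it is still determined. This event has probability

$$\theta=\frac{a'2^{1-n}}{k}=\min\Big\{\frac{a2^{1-n}}k,\frac1k\Big\}\ge4\epsilon\gamma .$$

By (3), the reduced set has $\Theta\ge\gamma$. All $n^k$ sets are essential. ∎

### B.2 Proof of Theorem 3.4(b)

**One block.** Put $n=k+r$. There is a matrix $L\in\mathbb F_2^{r\times n}$ with at least $M(k,r)$ invertible $r\times r$ submatrices. To see this, note that a uniform square matrix is invertible with probability $\prod_{i\le r}(1-2^{-i})>1/4$. Also, an identity matrix with a repeated column, padded with zero columns, has two invertible submatrices.

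Define $\phi(x)=x_1x_2+x_3x_4+\cdots$ over $\mathbb F_2$, with a final term $x_n$ when $n$ is odd. For $v\ne0$, the function $\phi(x+v)+\phi(x)$ is either nonconstant and affine, or identically one. Thus, for uniform $x$,

$$P\big(\phi(x+v)\ne\phi(x)\big)\ge1/2 .$$

Let the variables be the bits of $x$, and set $W=Lx$ and $V=\phi(x)$. If the complement of a $k$-set indexes an invertible submatrix, that set and $W$ determine $x$. The set is therefore exact.

If $|u|<k$, the space $C_u=\{v:Lv=0,\ v_u=0\}$ is nontrivial. Adding a uniform $v\in C_u$ to $x$ produces a conditionally independent copy given $(x_u,W)$. Since $P(v\ne0)\ge1/2$,

$$G(u)\ge1/4.\tag{5}$$

By (4), $\Theta(u)\ge1/8\geq\gamma$. This proves $N(k,B)\ge M(k,r)$.

**Several blocks.** Use the preceding construction with $k'=\lfloor(k-1)/J\rfloor$ in place of $k$. Take $J$ independent blocks $x^{(j)}$ and a selector $S$ uniform on $[J]$. Set $W=Lx^{(S)}$ and $V=\phi(x^{(S)})$.

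Form $s$ from the selector and, in each block, one of the exact $k'$-sets $s_j$ above. There are at least $M(k',r)^J$ choices. Each is exact and has size at most $k$. We check the two kinds of deletion.

*Deleting a bit of block $j$.* The residual $D$ vanishes outside $\{S=j\}$, and $ED_+\ge1/(8J)$ by (5). If $P(D>0)\ge\epsilon$, this subgroup has mean residual at least $1/8$, because its probability is at most $1/J$. Otherwise, enlarge it to prevalence $\epsilon$ using points with $S\ne j$. The mean residual is then at least $1/(8J\epsilon)\ge\gamma$.

*Deleting the selector.* In each block, the pair $(x^{(j)}_{s_j},Lx^{(j)})$ is uniform. So the retained bits, $S$ and $W$ are mutually independent. Given $W=w$, write $V=g_{S,w}(x^{(S)}_{s_S})$. The $J$ variables $g_{j,w}(x^{(j)}_{s_j})$ are independent, and each has the law of $\phi(x)$ given $Lx=w$. Resampling $S$ and applying (5) with $u=\emptyset$ gives

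$$G\ge(1-1/J)\cdot\tfrac14\ge\tfrac18 .$$

By (4), $\Theta\ge1/16\ge\gamma$. ∎

**Remark B.1.** These instances also violate SHIFT's aggregate null, so the detailed stage is the relevant one. Take $f=\mathbf 1\{\mu_0>1/2\}$, which is a function of $W$ here. On $\{V\ne f\}$, the conditional loss rises by at least $1/2$ from source to target. This subgroup has prevalence at least $1/2$ in (a), and at least $G(\emptyset)/2\ge1/16$ in (b).

### B.3 Proof of Corollary 3.5

For (i), Theorems 3.3 and 3.4(a) give $N^{1/k}=\log_2B+O(1)$.

For the other parts, let $\psi(a,b)=a\log(1+b/a)+b\log(1+a/b)$. This function is increasing in each argument and homogeneous of degree one. For positive integers,

$$\psi(a,b)/2\le\log\binom{a+b}{a}\le\psi(a,b).$$

Since $\max\{2,x/4\}\ge x^{1/3}$, we have $\log M(k,r)\ge\psi(k,r)/6$. Also $m\le r/(2\epsilon\gamma)$, so $\psi(k,m)\le\psi(k,r)/(2\epsilon\gamma)$. This proves (iii).

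For (ii), take $J=\lfloor1/(8\epsilon\gamma)\rfloor$ and $k'=\lfloor(k-1)/J\rfloor$. Then $Jk'\ge k-J\ge k/2$ and $Jr\ge m/8$. Therefore

$$\log N\ge\psi(Jk',Jr)/6\ge\psi(k,m)/48 .\qquad∎$$

## C. Proof of Theorem 4.2

**Part (a).** Fix an exact $s^*$ of size at most $k$. Some root-to-leaf path maintains $I\subseteq s^*\subseteq[d]\setminus O$. On this path $[d]\setminus O$ always passes, and $|I|=k$ forces $I=s^*$. The path is never abandoned, so the procedure produces an output.

By Condition 4.1, each pair $(u,i)$ found in Step 2 is decisive. Once $i$ is excluded, no later pair on that path involves it. Taken in reverse order, the pairs that led to exclusions satisfy Lemma A.3. Every path therefore has at most $m'$ exclusions and at most $k$ inclusions.

The binary recursion tree thus has at most $\binom{k+m'}{k}$ leaves and fewer than twice as many nodes. Each node uses at most $2+\lceil\log_2d\rceil$ tests.

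**Part (b).** We use the conventions of Section B to hide an exact set that can be found only by guessing it.

Index the features by $0,\dots,n$, where $n=k-1+\ell$. Choose the integer $h$ with $2\epsilon<2^{-h}\le4\epsilon$, and put $R=\ell+h$. Feature $0$ carries a uniform matrix $L\in\mathbb F_2^{R\times n}$, a uniform vector $\eta\in\mathbb F_2^n$ and fair bits $\eta_0,b_0$. Feature $i\ge1$ carries fair bits $a_i,b_i$. All these are independent.

For a $k$-set $s^*$ containing $0$, define

$$\xi=\eta_0+\langle\eta,a\rangle,\qquad W=\Big(La,\ \xi+\sum_{i\in s^*}b_i\Big),\qquad V=\lambda\xi .$$

Sums are over $\mathbb F_2$, and the real number $\lambda\in(0,1]$ is chosen below. There are at most $2^{R+1}\le B$ labels. Every superset of $s^*$ is exact.

Suppose $s\not\supseteq s^*$. The second coordinate of $W$ is then a fair bit independent of $(X_s,La,\xi)$, so it can be ignored. If $0\notin s$, then $\xi$ is conditionally fair and $\Theta(s)=\lambda/2$.

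If $0\in s$, let $T$ be the complement of $s$ and put $j=|T|$. The bit $\xi$ is determined when $\eta_T$ lies in the row space of the column submatrix $L_T$. Otherwise it is conditionally fair. The latter case has probability

$$\theta_j=E\frac{Z_j}{1+Z_j},$$

where $Z_j$ counts the nonzero kernel vectors of a uniform $R\times j$ matrix. Adding columns shows that $\theta_j$ is nondecreasing.

We have $z_j:=EZ_j=(2^j-1)2^{-R}$. Membership of distinct nonzero vectors in the kernel is pairwise independent, so $EZ_j^2\le z_j+z_j^2$. The second moment method gives

$$\frac{z_j}{2(1+z_j)}\le\frac{P(Z_j>0)}2\le\theta_j\le\frac{z_j}2 .$$

Now $\epsilon<z_\ell\le4\epsilon\le1/4$ and $z_{\ell-1}\le z_\ell/2$. Hence

$$2\epsilon/5\le\theta_\ell\le2\epsilon,\qquad\theta_{\ell-1}\le\tfrac58\theta_\ell .$$

Set $\lambda=6\epsilon\tau/\theta_\ell\le15\tau\le1$. By (3), $\Theta(s)\le\tau$ when $j<\ell$, and $\Theta(s)\ge3\tau/2$ when $j\ge\ell$. Also $\lambda/2\ge3\tau/2$.

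Condition 4.1 therefore holds. A set $s$ passes exactly when $s=s^*$, or when $0\in s$ and $|s|>k$. So a test reveals only whether the queried set equals $s^*$, which is the only valid output.

Choose $s^*$ uniformly among its $\binom{k-1+\ell}{\ell}$ possibilities. Any procedure making $q$ tests succeeds with probability at most $(q+1)/\binom{k-1+\ell}{\ell}$. ∎

## D. Proofs for Section 5

*Proof of Proposition 5.1.* For each $s\in\mathcal F$, give every feature in $s$ a separate fair bit, and let $\pi_s$ be the parity of these bits. Fix $s_1\in\mathcal F$. Set $V=\pi_{s_1}$ and $W=(\pi_s+\pi_{s_1})_{s\ne s_1}$, with addition modulo 2. Every member of $\mathcal F$ is exact.

If $u$ contains no member, then $(\pi_s)_{s\in\mathcal F}$ is uniform and independent of $X_u$. So $V$ is a fair coin independent of $(X_u,W)$, and (3) gives $\Theta(u)=1/2$. ∎

*Proof of Proposition 5.2.* Let each $X_i$ be uniform on $\{1,\dots,2n\}$ in both domains, and put $V=X_1\bmod2$. The integer

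$$\sum_{i=2}^n(4n)^{i-2}(X_i-X_1)$$

determines all the differences $X_i-X_1$. It lies in a range of at most $(4n)^{n-1}$ consecutive integers. Let $\mu_0$ be an affine rescaling that sends these integers to distinct bin midpoints. Every singleton is then exact.

Given $W$, the vector $X$ is uniform on a lattice segment in direction $(1,\dots,1)$, along which $V$ alternates. The segment has at least two points whenever no coordinate equals $2n$. This happens with probability $(1-1/(2n))^n\ge1/2$. On such a segment, $P(V=1\mid W)\in[1/3,2/3]$. Thus $G(\emptyset)\ge2/9$, and (4) gives $\Theta(\emptyset)\ge1/9$. ∎

*Proof of Proposition 5.3.* A set $s$ is exact precisely when $\mu_1$ agrees almost everywhere with a function of $(x_s,\beta^\top x)$. By Fubini's theorem, this is equivalent to $\mu_1(\cdot+v)=\mu_1$ almost everywhere for each $v$ in

$$K_s=\{v:v_s=0,\ \beta^\top v=0\}.$$

The translations that preserve $\mu_1$ almost everywhere form a group.

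Suppose $s,s'$ are exact and both have size below $\|\beta\|_0/2$. Choose $j\notin s\cup s'$ with $\beta_j\ne0$. The vectors $e_i-(\beta_i/\beta_j)e_j$ with $i\notin s$ span $K_s$, and similarly for $s'$ and $s\cap s'$. Hence $K_s+K_{s'}=K_{s\cap s'}$, so $s\cap s'$ is exact. If $s$ and $s'$ are minimal, they are equal. ∎
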